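# Datamodels, Influence & Branching Processes: the Exact Fourier Spectrum of Convex Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction of a trained model depends in a complicated way on which examples it has seen. Yet a linear function of the inclusion indicators, called a *datamodel*, often fits it well even when half of the data is removed. We explain this phenomenon, and quantify it exactly, for ridge-regularised empirical risk minimisation with a smooth convex loss and dimension proportional to the sample size. The features need not be Gaussian, and no model is assumed for the labels. We prove that the Fourier spectrum of the map from training subset to prediction is asymptotically the law of the thinned size of a subcritical Galton–Watson tree. This gives the accuracy of the best datamodel of every degree, and shows that margins are more linear than probabilities. We also prove that three training runs recover the optimal linear datamodel, whereas influence functions, however rescaled, can miss almost all of it.

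## 1 Introduction

Data attribution asks how a prediction would change if the model were trained on other data. Ilyas et al. (2022) retrained networks on many random subsets of a dataset and found that the margin at a test point is well predicted by a linear function of the subset. Agreement with such retraining experiments is now a standard benchmark for attribution methods (Park et al., 2023).

A Taylor expansion does not explain this finding, because a constant fraction of the sample is removed and the parameters move by a constant fraction of their norm. Saunshi et al. (2023) showed that the error of the best linear datamodel is the Fourier mass of the prediction above degree one. They gave a way to measure this mass, but left open why it should be small. A second question is computational: a datamodel has one coefficient per example, and fitting it by regression takes a very large number of training runs.

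We answer both questions for convex learners in high dimension, including linear heads trained on frozen nonlinear features. Networks that learn their features are outside our scope.

### 1.1 Setting

Let $(x_i,y_i)\in\mathbb R^d\times\mathcal Y$, $i\in[n]$, be independent samples from a law that may depend on $n$, and let $(x,y)$ be an independent test point. Fix $\alpha\in(0,1)$ and $\lambda>0$. A *mask* $s\in\{0,1\}^n$ has independent Bernoulli$(\alpha)$ entries, and $\mathbb E_s$ averages over the mask only. Define

$$
w(s)=\arg\min_{w}\Big[\frac1n\sum_{i=1}^n s_i\,\ell(y_i,x_i^\top w)+\frac\lambda2\|w\|^2\Big],\qquad f(s)=x^\top w(s).\tag{1}
$$

Let $G(s)$ be the inverse Hessian of this objective at $w(s)$, and let $\Sigma=\mathbb E\,xx^\top$. Primes on $\ell$ denote derivatives in its last argument. We assume the following, for all $q\ge1$ and with constants independent of $n$.

**(A1)** We have $d\le Cn$ and $\operatorname{tr}\Sigma^2\ge n/C$. For unit $v$, the sub-Gaussian norm of $v^\top x$ is at most $C$. For every matrix $B$, $\|x^\top Bx-\operatorname{tr}\Sigma B\|_{L^q}\le C_q\|B\|_F$.

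**(A2)** The loss $\ell(y,\cdot)$ is convex, and its derivatives of orders 2, 3 and 4 are bounded by $C$. Moreover $\|\ell'(y,0)\|_{L^q}\le C_q$ and $\mathbb E\,\ell'(y,0)^2\ge1/C$.

The concentration conditions in (A1) hold whenever $x$ is an $O(1)$-Lipschitz image of a standard Gaussian vector and $\|\mathbb Ex\|=O(1)$. Assumption (A2) covers the square, logistic and pseudo-Huber losses. The dependence of $y$ on $x$ is arbitrary.

The functions $\chi_A(s)=\prod_{i\in A}(s_i-\alpha)/\sqrt{\alpha(1-\alpha)}$, $A\subseteq[n]$, form an orthonormal basis. For a *given* dataset and test point, put

$$
W_k[f]=\sum_{|A|=k}(\mathbb E_s f\chi_A)^2,\qquad R^2[f]=\frac{W_1[f]}{\sum_{k\ge1}W_k[f]}.
$$

The best datamodel of degree $K$ has mean squared error $\sum_{k>K}W_k[f]$. The best linear one is

$$
f^{\rm lin}(s)=\mathbb E_sf+\sum_i\tau_i(s_i-\alpha),\qquad \tau_i=\mathbb E_s[f\mid s_i=1]-\mathbb E_s[f\mid s_i=0],
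$$

and it explains the fraction $R^2[f]$ of the variance of $f$.

**Main contributions —**

- We determine the limit of every $W_k[f]$ (Theorem 1). This gives an exact formula for $R^2[f]$ and a lower bound in terms of leverages (Corollary 2).
- For ridge regression the spectrum is geometric and does not depend on the labels (Corollary 3). Linear datamodels are accurate for slowly decaying feature spectra. All bounded-degree datamodels fail at the interpolation threshold as $\lambda\to0$.
- We obtain the spectrum of nonlinear outputs, and show that they are less linear than the margin (Theorem 4).
- We construct a consistent estimator of $f^{\rm lin}$ from three fits, and compute the exact error of optimally rescaled influence functions (Theorem 5).

**Related works —** Influence functions were brought to data attribution by Koh and Liang (2017). The guarantees known for them and their refinements are perturbative (Giordano et al., 2019; Koh et al., 2019; Rubinstein and Hopkins, 2025). They do not determine the error when both the dimension and the removed group are proportional to $n$. Cui (2026) gives exact asymptotics for removing one point under Gaussian design. The use of noise stability to study datamodels is due to Saunshi et al. (2023).

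Our proof needs the overlap between two correlated convex learners. For Gaussian covariates, equations of this form were obtained by Loureiro et al. (2022) and, for resampled data, by Clarté et al. (2024), Bellec and Koriyama (2024) and Koriyama et al. (2024). The preprint arXiv:2612.41595 uses a two-model law to study cross-validation. We prove the equation we need without Gaussianity or a teacher model, by combining the leave-one-out method of El Karoui (2018) with a martingale central limit theorem. Single learners on non-Gaussian data are studied by Zhang et al. (2026).

Hermite weights were read as an offspring law by Liang and Tran-Bach (2022), in the context of deep kernels. The smoothed loss in Theorem 5 is related to the equivalence between subsampling and ridge regularisation (LeJeune et al., 2020; Patil and Du, 2023) and to bootstrap-averaged message passing (Takahashi, 2023). Those works concern the average $\mathbb E_sw(s)$, whereas we need the $n$ slopes $\tau_i$.

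## 2 Learning from a random subset of the data

The result involves three statistics of a *single* learner. With expectations over the training data and the mask, let

$$
m(x)=x^\top\mathbb Ew,\qquad \sigma^2=\mathbb E\,(w-\mathbb Ew)^\top\Sigma(w-\mathbb Ew),\qquad V=\tfrac1n\mathbb E\operatorname{tr}\Sigma G .
$$

The *score* $g(y,\omega)$ is the unique solution of

$$
g=-\ell'(y,\omega+Vg).\tag{2}
$$

For standard Gaussians $\zeta,\zeta'$ with correlation $c$, independent of $(x,y)$, set

$$
F(c)=\frac{\mathbb E\big[g(y,m(x)+\sigma\zeta)\,g(y,m(x)+\sigma\zeta')\big]}{\mathbb E\,g(y,m(x)+\sigma\zeta)^2}=\sum_{k\ge0}a_kc^k,\qquad \mu=F'(1).
$$

By Mehler's formula, $(a_k)$ is a probability distribution, with mean $\mu$. Grow a Galton–Watson tree with this offspring law. Mark each vertex, including the root, independently with probability $1-\alpha$. Let $D$ be the number of marked vertices.

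**Theorem 1 (The spectrum).** *Under (A1)–(A2) there is $\delta>0$ such that $\sigma^2\ge\delta$ and $\mu\le1-\delta$ for large $n$. Moreover, in probability over the dataset and the test point,*

$$
\sum_{k\ge1}\Big|W_k[f]-\sigma^2\,\mathbb P(D=k)\Big|\longrightarrow0 .
$$

Informally, an example affects the prediction through its score. That score depends on other examples through their own scores, and so on. The theorem says that this cascade is subcritical, so the prediction has bounded effective degree however large $n$ is.

**Corollary 2 (Accuracy of linear datamodels).** *Let $c_0\in[0,1]$ be the unique solution of $c_0=\alpha F(c_0)$. Then $R^2[f]-r\to0$ in probability, where*

$$
r=\frac{(1-\alpha)\,c_0}{\alpha\,(1-c_0)\,(1-\alpha F'(c_0))}.
$$

*This value satisfies*

$$
1-\mu\ \le\ \min\Big\{\frac{1-\mu}{1-\alpha\mu},\,1-\frac\mu2\Big\}\ \le\ r\ \le\ 1-(1-\alpha)(1-a_0).\tag{3}
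$$

*If $H=s_1\ell''(y_1,x_1^\top w)\,x_1^\top Gx_1/n$ is the leverage of a training point, then $\mu\le\mathbb EH^2/\mathbb EH+o(1)$, with $0/0=0$.*

A linear datamodel therefore always explains a constant fraction of the variance. The unexplained fraction is at most the size-biased mean leverage.

## 3 Applications

### 3.1 Ridge regression

**Corollary 3.** *Let $\ell(y,t)=(y-t)^2/2$, and let $\nu>0$ solve $\lambda/\nu+\frac1n\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}=\alpha$. Then*

$$
\mu=\frac{\operatorname{tr}\Sigma^2(\Sigma+\nu)^{-2}}{\alpha n}+o(1),\qquad r=\frac{1-\mu}{1-\alpha\mu},\qquad \frac{W_k[f]}{\operatorname{Var}_sf}=r(1-r)^{k-1}+o_{\mathbb P}(1).
$$

For $\alpha\le1/2$ the minimum in (3) is its first entry. At a given $\mu$, the square loss is then the *least* linear of all losses. In the two examples below, $n\to\infty$ is taken first.

*Isotropic features.* If $\Sigma=I$ and $d/n\to\gamma$, then $\mu\to\min(\gamma/\alpha,\alpha/\gamma)$ as $\lambda\to0$. Strongly underparametrised and strongly overparametrised models are both nearly linear in the data. At the interpolation threshold $\gamma=\alpha$ we get $r\to0$, and the fraction of variance captured by any fixed degree vanishes.

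*Power-law features.* Let $\Sigma$ have eigenvalues $(\varepsilon+j/n)^{-p}$ for $j\le n/\varepsilon$, with $p>1$. Send $\varepsilon\to0$ and then $\lambda\to0$. Integration by parts gives $\int_0^\infty(1+\nu t^p)^{-2}dt=(1-1/p)\int_0^\infty(1+\nu t^p)^{-1}dt$. Hence $\mu\to1-1/p$ and

$$
r\longrightarrow\frac1{\alpha+(1-\alpha)p}.
$$

For $\alpha=1/2$ and $p=5/4$, a linear datamodel explains $8/9$ of the variance of an interpolating learner.

### 3.2 Binary classification

For $y=\pm1$, the margin $yf$ has the same spectrum as $f$. One could instead model a probability $\psi(f)$. Ilyas et al. (2022) chose margins on empirical grounds, and the next result supports that choice.

Let $\beta^2=\mathbb E\operatorname{Var}_sf$. Let $\psi_j(t)$ be the $j$th coefficient of $\zeta\mapsto\psi(t+\beta\zeta)$ in the orthonormal Hermite basis. Let $D_1,D_2,\dots$ be independent copies of $D$ conditioned on $D\ge1$.

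**Theorem 4 (Nonlinear outputs).** *For every bounded Lipschitz $\psi$, in probability,*

$$
\sum_{k\ge1}\Big|W_k[\psi\circ f]-\sum_{j\ge1}\psi_j(\mathbb E_sf)^2\;\mathbb P(D_1+\dots+D_j=k)\Big|\longrightarrow0 .
$$

Only $j=1$ contributes to $k=1$. For nonconstant $\psi$, the limiting $R^2$ is therefore $r\,\psi_1^2/\sum_{j\ge1}\psi_j^2$, which is strictly smaller than $r$.

### 3.3 Computing the optimal datamodel

Define a smoothed score $\bar g$ and a loss $\ell_\star$ by

$$
\bar g(y,\omega)=\alpha\,\mathbb E_\zeta\,g(y,\omega+\beta\zeta),\qquad \ell_\star'\big(y,\omega+V\bar g(y,\omega)\big)=-\bar g(y,\omega).\tag{4}
$$

We show in Appendix B.4 that $\ell_\star$ is well defined and convex. It depends on the data law only through the two numbers $V$ and $\beta$. The procedure is as follows.

1. Train on two independent masks $s,s'$, and compute
$$
\hat V=\sum_{i:\,s_i=0}\frac{x_i^\top G(s)x_i}{(1-\alpha)n^2},\qquad \hat\beta^2=\sum_{i:\,s_i=s_i'=0}\frac{\big(x_i^\top(w(s)-w(s'))\big)^2}{2(1-\alpha)^2n}.
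$$
2. Build $\ell_\star$ from $(\hat V,\hat\beta)$, and solve (1) on the *whole* dataset with this loss. Call the minimiser $w^\star$ and the inverse Hessian $G^\star$.
3. With the derivatives of $\ell_\star$ evaluated at $(y_i,x_i^\top w^\star)$, return
$$
\hat f(s)=x^\top w^\star+\sum_i\hat\tau_i(s_i-\alpha),\qquad \hat\tau_i=-\frac{\ell_\star'\,(1+\hat V\ell_\star'')}{\alpha n}\;x^\top G^\star x_i .
$$

For comparison, the influence function and its Newton-step correction both have the form $\phi_i\,x^\top G(\mathbf 1)x_i$, where $\mathbf 1$ is the all-ones mask. For $a,b\in\{s,s',\mathbf 1\}$ write $T_{ab}=\frac1n\mathbb E\operatorname{tr}\Sigma G(a)\Sigma G(b)$. These numbers are computed in Theorem 6.

**Theorem 5 (Optimal attribution).** *Under (A1)–(A2):*

*(i) $\mathbb E_s(\hat f-f^{\rm lin})^2\to0$ in probability.*

*(ii) Even with weights $\phi_i$ chosen by an oracle for the given dataset,*

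$$
\min_{\phi\in\mathbb R^n}\frac{\mathbb E_x\sum_i\big(\tau_i-\phi_i\,x^\top G(\mathbf 1)x_i\big)^2}{\mathbb E_x\sum_i\tau_i^2}=1-\frac{T_{s\mathbf 1}^2}{T_{ss'}T_{\mathbf{11}}}+o_{\mathbb P}(1).\tag{5}
$$

*For the square loss with $\Sigma=I$ and $d/n\to\gamma$, this tends to*

$$
\frac{\gamma(e_1-e_\alpha)^2}{(1-\gamma e_1e_\alpha)^2}>0,
$$

*where $e_z\in(0,1)$ solves $\lambda e/(1-e)+\gamma e=z$.*

In this last example, take $\gamma=1$ and $\lambda\to0$. Then $e_1\to1$ and $e_\alpha\to\alpha$, so the relative error (5) tends to one. Meanwhile $r\to1/(1+\alpha)$. Influence functions explain none of the variance, while $\hat f$ explains more than half of it.

## 4 The case of several general losses

All the results above rest on the joint behaviour of finitely many learners. Let $\eta_i=(x_i,\xi_i)$ be i.i.d., where $\xi_i$ contains the label and any auxiliary randomness, such as mask bits. Let $\eta=(x,\xi)$ be an independent copy.

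Learner $a$ minimises $\frac1n\sum_i\ell^a(\xi_i,x_i^\top w)+\frac\lambda2\|w\|^2$, with minimiser $w^a$ and inverse Hessian $G^a$. Writing $\tilde w=w-\mathbb Ew$, define

$$
V_a=\tfrac1n\mathbb E\operatorname{tr}\Sigma G^a,\qquad Q_{ab}=\mathbb E\,\tilde w^{a\top}\Sigma\tilde w^b,\qquad T_{ab}=\tfrac1n\mathbb E\operatorname{tr}\Sigma G^a\Sigma G^b .
$$

Let $g^a(\xi,\omega)$ solve (2) for $(\ell^a,V_a)$, and let $h^a=-\partial_\omega g^a$. Inside expectations, these functions are evaluated at $\omega^a=x^\top\mathbb Ew^a+\zeta^a$, where $(\zeta^a)\sim\mathcal N(0,Q)$ is independent of $\eta$. Finally, set

$$
v_a=\mathbb Eh^a,\qquad \bar G_a=(\lambda+v_a\Sigma)^{-1},\qquad \kappa_{ab}=\tfrac1n\operatorname{tr}\Sigma\bar G_a\Sigma\bar G_b .
$$

**Theorem 6.** *Assume (A1), and that each $\ell^a$ is convex and satisfies the upper bounds in (A2). Then*

$$
\begin{aligned}
V_a&=\tfrac1n\operatorname{tr}\Sigma\bar G_a+o(1),\\
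Q_{ab}&=\kappa_{ab}\,\mathbb E[g^ag^b]+o(1),\\
T_{ab}&=\kappa_{ab}\big(1+T_{ab}\,\mathbb E[h^ah^b]\big)+o(1).
\end{aligned}\tag{6}
$$

The mean prediction $x^\top\mathbb Ew^a$ need not be Gaussian. Only the fluctuation around it is, and its Gaussianity comes from the independence of the training examples.

## A Proof of the general theorem

### A.1 Notation

We write $U\prec a_n$, or $U=O_\prec(a_n)$, if the $L^q$ norm of $\|U\|$ is at most $C_{q,\epsilon}n^\epsilon a_n$ for all $q$ and $\epsilon>0$, uniformly in sample indices. Matrices carry the operator norm. The relation $\prec$ is stable under products, conditional expectations and maxima over $n$ indices. "Bounded" means bounded in every $L^q$, uniformly in $n$. The standard facts (T1)–(T4) are listed in Appendix B.5.

Let $X$ be the design matrix. Fix a learner, drop its index, and put $\ell_i=\ell(\xi_i,\cdot)$. Strong convexity gives $\|w\|\le\|X\|\,\|(\ell_i'(0))_i\|/(n\lambda)$, which is bounded by (T1). From (2),

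$$
|g(\xi,\omega)|\le|\ell'(\xi,\omega)|,\qquad h=\frac{\ell''}{1+V\ell''}\Big|_{\omega+Vg},\qquad \partial_Vg=-hg .
$$

In particular, $g$ and $h$ are uniformly Lipschitz in $\omega$.

Let $w_{-i}$ minimise the objective with its $i$th term deleted. Let $G_{-i}$ and $G_{(i)}$ be the inverse Hessians of this deleted objective at $w_{-i}$ and at $w$, respectively. Put $\omega_i=x_i^\top w_{-i}$, $g_i=g(\xi_i,\omega_i)$ and $h_i=h(\xi_i,\omega_i)$. All three are bounded.

Call a random vector $u=u(\eta_1,\dots,\eta_n)$ **regular** if it is bounded and, for each $i$, there is a vector $u_{-i}$ not depending on $\eta_i$ such that

$$
v^\top(u-u_{-i})\prec1/n
$$

uniformly over unit vectors $v$ that are functions of $(\eta_j)_{j\ne i}$. Since $d\le Cn$, this implies $u-u_{-i}\prec n^{-1/2}$. Regularity is preserved by sums, by centring, and by multiplication with deterministic matrices of bounded norm.

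### A.2 Removing one sample

**Lemma 7.** *(a) The vector $w$ is regular, and*

$$
w-w_{-i}=\tfrac1n g_iG_{-i}x_i+O_\prec(n^{-1}).\tag{7}
$$

*Up to errors $O_\prec(n^{-1/2})$,*

$$
x_i^\top w=\omega_i+Vg_i,\qquad -\ell_i'(x_i^\top w)=g_i,\qquad G_{(i)}=G_{-i}.\tag{8}
$$

*(b) Let $B,B'$ be deterministic with bounded norm, and let $u,u'$ be regular. Then $u^\top Bu'$, $\frac1n\operatorname{tr}BG^a$ and $\frac1n\operatorname{tr}BG^aB'G^b$ are within $O_\prec(n^{-1/2})$ of their means.*

*Proof.* We first prove (a) with $V$ replaced by $V_i=x_i^\top G_{-i}x_i/n$, including in the definition of $g_i$. Put $\Delta=g_iG_{-i}x_i/n$. For $j\ne i$, the vector $G_{-i}x_j$ is independent of $x_i$, so $x_j^\top\Delta\prec n^{-1/2}$.

By Taylor's formula, the gradient of the full objective at $w_{-i}+\Delta$ is

$$
G_{-i}^{-1}\Delta+\tfrac1n\ell_i'(\omega_i+V_ig_i)\,x_i+\tfrac1n\sum_{j\ne i}r_jx_j,\qquad |r_j|\le C(x_j^\top\Delta)^2 .
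$$

The first two terms cancel by (2). The third has norm at most $\|X\|\|r\|/n\prec1/n$. Strong convexity gives (7), and regularity follows because $v^\top G_{-i}x_i\prec1$.

Multiplying (7) by $x_i^\top$ gives the first two relations in (8). Multiplying it by $x_j^\top$ gives $x_j^\top(w-w_{-i})\prec n^{-1/2}$ for $j\neq i$. Expanding $\ell_j''$ and then the inverse, we obtain

$$
G_{(i)}=G_{-i}-G_{-i}EG_{-i}+O_\prec(n^{-1}),\qquad E=\frac1n\sum_{j\ne i}\ell_j'''\;x_j^\top(w-w_{-i})\;x_jx_j^\top\prec n^{-1/2},\tag{9}
$$

where $\ell_j'''$ is evaluated at $x_j^\top w_{-i}$. This gives the last relation in (8).

For (b), by (T2) it suffices to show that deleting sample $i$ changes each statistic by $O_\prec(1/n)$. For $u^\top Bu'$ this follows from regularity.

For the traces, replacing $G$ by $G_{(i)}$ is a rank-one change of bounded norm, and costs $O(1/n)$. By (9), replacing $G_{(i)}$ by $G_{-i}$ costs $O_\prec(1/n)$ plus terms $\frac1n\operatorname{tr}ME$, where $M$ has bounded norm and does not depend on $\eta_i$. Such a term equals $v^\top(w-w_{-i})$, with

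$$
v=n^{-2}\sum_{j\ne i}\ell_j'''\,(x_j^\top Mx_j)\,x_j\prec n^{-2}\cdot n^{1/2}\cdot n^{3/2}=1 .
$$

It is therefore $O_\prec(1/n)$ by regularity.

Finally, (A1) and (b) give $V_i=V+O_\prec(n^{-1/2})$. Since $\partial_Vg=-hg$, part (a) holds with $V$. ∎

### A.3 Gaussian fluctuations

**Lemma 8.** *Let $u^1,\dots,u^K$ be regular. The 2-Wasserstein distance between the conditional law of $(x^\top\tilde u^k)_k$ given $\eta$ and the centred Gaussian law with covariance $(\mathbb E\,\tilde u^{k\top}\Sigma\tilde u^l)_{kl}$ tends to zero in $L^2$.*

*Proof.* Let $u$ be regular, and let $\mathbb E_i$ denote conditioning on $\eta_1,\dots,\eta_i$. Then $\tilde u=\sum_iM_i$ with $M_i=(\mathbb E_i-\mathbb E_{i-1})(u-u_{-i})$. Regularity gives

$$
M_i\prec n^{-1/2},\qquad M_j^\top M_i\prec n^{-3/2}\quad(j<i),\qquad (\mathbb E_{i-1}\tilde u)^\top\Sigma M_i\prec n^{-1}.
$$

Put $S=\sum_iM_iM_i^\top$. The first two bounds give $\|S\|_F\prec n^{-1/2}$. The third, with Burkholder's inequality, gives $\tilde u^\top\Sigma\tilde u=\operatorname{tr}\Sigma S+O_\prec(n^{-1/2})$. By (A1) and Lemma 7(b),

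$$
\sum_i(x^\top M_i)^2=x^\top Sx=\mathbb E\,\tilde u^\top\Sigma\tilde u+O_\prec(n^{-1/2}),\qquad \max_i|x^\top M_i|\prec n^{-1/2}.\tag{10}
$$

Pass to a subsequence along which the covariance matrix converges. By Markov's inequality, there are sets of values of $x$, of probability tending to one, on which both errors in (10) vanish uniformly in conditional $L^2$, for all the vectors $u^k$ and $u^k+u^l$. By polarisation, the same holds for each fixed linear combination.

Along any sequence of points in these sets, (T3) and the Cramér–Wold device give weak convergence, and (10) gives convergence of second moments. The Wasserstein distance thus tends to zero in probability. It is bounded in $L^4$, so it tends to zero in $L^2$. ∎

We may therefore replace the fluctuations by Gaussians in the expectation of a product of two uniformly Lipschitz functions of them. The functions may depend on $\eta$, provided their values at zero are bounded.

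The same replacement is valid at a training point. Indeed, $(\eta_1,(u^k_{-1})_k)$ has the law of $(\eta,(u^k_{-1})_k)$, and $x^\top(u^k-u^k_{-1})\prec n^{-1/2}$. In particular,

$$
\mathbb Eh_1^a=v_a+o(1),\qquad \mathbb E[h_1^ah_1^b]=\mathbb E[h^ah^b]+o(1),\qquad \mathbb E[g_1^ag_1^b]=\mathbb E[g^ag^b]+o(1).\tag{11}
$$

### A.4 The self-consistent equations

*Proof of Theorem 6.* Let $d_i=\ell_i''(x_i^\top w)$. The Sherman–Morrison formula gives

$$
d_i\,x_i^\top G=\hat h_i\,x_i^\top G_{(i)},\qquad G=G_{(i)}-\frac{\hat h_i}nG_{(i)}x_ix_i^\top G_{(i)},\tag{12}
$$

where $\hat h_i=d_i/(1+d_ix_i^\top G_{(i)}x_i/n)=h_i+O_\prec(n^{-1/2})$. By (8), (A1) and Lemma 7(b), the normalised quadratic forms in $x_i$ built from $G^a_{(i)}$ and $G^b_{(i)}$ equal the corresponding expected traces, up to $O_\prec(n^{-1/2})$.

For any matrix $M$, the resolvent identity reads

$$
\tfrac1n\operatorname{tr}M(G^a-\bar G_a)=\tfrac{v_a}n\operatorname{tr}\Sigma G^aM\bar G_a-\frac1{n^2}\sum_id_i^a\,x_i^\top G^aM\bar G_ax_i .\tag{13}
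$$

**The equation for $V$.** Take $M$ deterministic with bounded norm. By (12), the $i$th summand in (13), divided by $n$, is $h_i^a\cdot\frac1n\mathbb E\operatorname{tr}\Sigma G^aM\bar G_a+O_\prec(n^{-1/2})$. By (11), the expectation of the right-hand side tends to zero. Hence

$$
\tfrac1n\mathbb E\operatorname{tr}MG^a=\tfrac1n\operatorname{tr}M\bar G_a+o(1).\tag{14}
$$

The choice $M=\Sigma$ gives the first equation in (6).

**The equation for $T$.** Take $M=\Sigma G^b\Sigma$. By (14), the left-hand side of (13) has mean $T_{ab}-\kappa_{ab}+o(1)$. Applying both identities in (12) gives, in $L^2$,

$$
\tfrac1nd_i^a\,x_i^\top G^a\Sigma G^b\Sigma\bar G_ax_i=h_i^a\Big(\tfrac1n\mathbb E\operatorname{tr}\Sigma G^aM\bar G_a-h_i^b\,T_{ab}\,\kappa_{ab}\Big)+o(1).
$$

The trace terms cancel in expectation. What remains is $T_{ab}-\kappa_{ab}=\mathbb E[h^ah^b]\,T_{ab}\kappa_{ab}+o(1)$.

**The equation for $Q$.** Put $\hat g_i=-(\ell^a_i)'(x_i^\top w^a)$. Stationarity says $\lambda w^a=\frac1n\sum_i\hat g_ix_i$. Since $w^a=\bar G_a(\lambda w^a+v_a\Sigma w^a)$, exchangeability gives

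$$
Q_{ab}=\mathbb E\big[\hat g_1\,x_1^\top\bar G_a\Sigma\tilde w^b\big]+v_aJ,\qquad J=\mathbb E\,\tilde w^{a\top}\Sigma\bar G_a\Sigma\tilde w^b .
$$

By (7), (8) and (14), the first term equals

$$
\kappa_{ab}\,\mathbb E[g_1^ag_1^b]+\mathbb E\big[g^a(\xi_1,x_1^\top w_{-1}^a)\;x_1^\top\bar G_a\Sigma(w^b_{-1}-\mathbb Ew^b)\big]+o(1).
$$

Apply Lemma 8 to the regular vectors $w^a$ and $\bar G_a\Sigma w^b$. The two resulting Gaussians have covariance $J$ and are independent of $\eta$. Gaussian integration by parts turns the last expectation into $-v_aJ+o(1)$. The terms in $J$ cancel, and (11) completes the proof. ∎

## B Proofs for the spectrum and its applications

A learner with mask $s$ has loss $s_i\ell(y_i,\cdot)$ at sample $i$. Its score is $s_ig$, and minus the derivative of its score is $s_ih$, where $h=-\partial_\omega g$. Write $\kappa=\kappa_{ss}$, $v=v_s=\alpha\mathbb Eh$ and $u=\mathbb E_sw(s)$.

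The vector $u$ is regular, with $u_{-i}=\mathbb E_sw_{-i}(s)$. To see this, apply Lemma 7 to an additional independent mask and average over it.

### B.1 Proof of Theorem 1

**Non-degeneracy.** Since $v$ and $\|\Sigma\|$ are bounded, (A1) shows that $\kappa$ is bounded below. Stationarity, (8) and (11) give

$$
\lambda\mathbb E\|w\|^2=\mathbb E[\hat g_1x_1^\top w]\le C\sqrt{\mathbb Eg^2}+o(1).
$$

Suppose that $\mathbb Eg^2\to0$ along a subsequence. Then $\mathbb E(m(x)+\sigma\zeta)^2=\mathbb Ew^\top\Sigma w\to0$, so $g(y,0)\to0$ in $L^2$. But $|\ell'(y,0)|\le(1+CV)|g(y,0)|$, which contradicts (A2). Therefore

$$
\sigma^2=\alpha\kappa\,\mathbb Eg^2+o(1)\tag{15}
$$

is bounded below.

The Hermite expansion gives $\mu=\sigma^2\mathbb Eh^2/\mathbb Eg^2=\alpha\kappa\mathbb Eh^2+o(1)$. The third equation in (6) becomes $(1-\mu)T_{ss}=\kappa+o(1)$. Since $T_{ss}\le C$, the quantity $1-\mu$ is bounded below.

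**Correlated masks.** For $\rho\in[0,1]$, obtain $s^\rho$ from $s$ by resampling each bit with probability $1-\rho$. Then $\mathbb Es_is_i^\rho=\alpha z$, where $z=\alpha+(1-\alpha)\rho$.

Expand $w(s)=\sum_Aw_A\chi_A(s)$ and put

$$
K_\rho=\sum_{A\ne\emptyset}\rho^{|A|}w_Aw_A^\top=\mathbb E_{s,s^\rho}\big[(w(s)-u)(w(s^\rho)-u)^\top\big].
$$

Then $Q_{ss^\rho}=\mathbb E\tilde u^\top\Sigma\tilde u+\mathbb E\operatorname{tr}\Sigma K_\rho$, so $c(\rho)=Q_{ss^\rho}/\sigma^2$ lies in $[0,1]$. Equations (6) and (15) give

$$
c(\rho)=z\,F(c(\rho))+o(1).
$$

Let $N$ be the size of the tree. Conditioning on the children of the root shows that $\Theta(z)=\mathbb Ez^N$ satisfies $\Theta(z)=zF(\Theta(z))$. The map $F$ is $\mu$-Lipschitz on $[0,1]$, with $\mu\le1-\delta$. Hence

$$
c(\rho)=\Theta\big(\alpha+(1-\alpha)\rho\big)+o(1)=\mathbb E\rho^D+o(1).\tag{16}
$$

**A fixed dataset and test point.** We have $\sum_{k\ge1}\rho^kW_k[f]=x^\top K_\rho x$. By Lemma 7(b), averaged over masks,

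$$
\operatorname{tr}\Sigma K_\rho=\sigma^2\big(c(\rho)-c(0)\big)+O_\prec(n^{-1/2}).
$$

For independent masks $s,s'$, the inner product $(w(s)-u)^\top(w(s')-u)$ has mean zero. It is therefore $O_\prec(n^{-1/2})$ by Lemma 7(b). The average of its square over the masks is $\|K_1\|_F^2$. Since $0\preceq K_\rho\preceq K_1$, we get $\|K_\rho\|_F\prec n^{-1/2}$.

Now (A1) and (16) yield, for each $\rho\in[0,1]$,

$$
\sum_{k\ge1}\rho^kW_k[f]=\sigma^2\sum_{k\ge1}\rho^k\,\mathbb P(D=k)+o_{\mathbb P}(1).
$$

The mean $\mathbb ED=(1-\alpha)/(1-\mu)$ is bounded, so (T4) completes the proof. ∎

### B.2 Proofs of Corollaries 2 and 3

*Corollary 2.* We have $c_0=\Theta(\alpha)=\mathbb P(D=0)\le\alpha$ and $\mathbb P(D=1)=(1-\alpha)\Theta'(\alpha)$. Implicit differentiation gives $\Theta'(\alpha)=F(c_0)/(1-\alpha F'(c_0))$. Theorem 1 then gives the formula for $r$.

Put $t=F'(c_0)$ and $\bar\mu=(1-F(c_0))/(1-c_0)$. The formula can be rewritten as

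$$
r=\frac{1-\bar\mu}{1-\alpha t}.
$$

Since $F'$ is convex, $\bar\mu\le(t+\mu)/2$. The resulting lower bound is monotone in $t\in[0,\mu]$, and its endpoint values are the two entries of the minimum in (3). Since $F$ is convex, $t\le\bar\mu$ and $1-a_0\le\bar\mu$. Thus $1-r\ge(1-\alpha)\bar\mu\ge(1-\alpha)(1-a_0)$.

By (12), $H=Vh_1^s+O_\prec(n^{-1/2})$. Also $v\kappa\le V+o(1)$ and $\mu=\kappa\mathbb E(h^s)^2+o(1)$, and $V$ is bounded below because $\kappa$ is. These facts give the leverage bound along subsequences where $v$ is bounded below. Along subsequences where $v\to0$, we have $\mu\le Cv+o(1)\to0$. ∎

*Corollary 3.* Here $g=(y-\omega)/(1+V)$, so $F(c)=1-\mu+\mu c$ and $\Theta(z)=(1-\mu)z/(1-\mu z)$. For $k\ge1$, the coefficients of $\Theta(\alpha+(1-\alpha)\rho)$ are geometric with ratio $\mu(1-\alpha)/(1-\alpha\mu)=1-r$.

Moreover $v=\alpha/(1+V)$, so (6) gives $v+\frac1n\operatorname{tr}v\Sigma(\lambda+v\Sigma)^{-1}=\alpha+o(1)$. The left-hand side increases in $v$ with slope at least one, so $v=\lambda/\nu+o(1)$. Finally, $\mu=\kappa v^2/\alpha+o(1)$. ∎

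### B.3 Proof of Theorem 4

Put $\beta_\rho=\mathbb E\operatorname{tr}\Sigma K_\rho$, so that $\beta_1=\beta^2$.

**Lemma 9.** *Let $\varphi(y,t,t')$ be uniformly Lipschitz in $(t,t')$, with $\varphi(y,0,0)$ bounded. Let $Z,Z'$ be centred jointly Gaussian variables with variance $\beta^2$ and covariance $\beta_\rho$. Put $\bar\varphi(y,t)=\mathbb E\varphi(y,t+Z,t+Z')$, with $y$ held fixed. Then*

$$
\mathbb E_{s,s^\rho}\,\varphi\big(y,f(s),f(s^\rho)\big)-\bar\varphi(y,x^\top u)\longrightarrow0\quad\text{in }L^2 .
$$

*Proof.* The second moment of this difference is $\mathbb E[\Phi_1\Phi_2]$, where $\Phi_1$ and $\Phi_2$ are the values of $\varphi-\bar\varphi$ at two independent copies of $(s,s^\rho)$.

Apply Lemma 8 to $u$ and the four vectors $w(\cdot)-u$. Given the data, these four vectors are centred, and the two pairs are independent. The Gaussian associated with $u$ and the two Gaussian pairs are therefore mutually independent, and each pair has the law of $(Z,Z')$. In the Gaussian model, $\mathbb E[\Phi_1\Phi_2]=0$. ∎

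Take $\varphi=\psi(t)\psi(t')$, and subtract the case $\rho=0$. Mehler's formula gives

$$
\sum_{k\ge1}\rho^kW_k[\psi\circ f]=\sum_{j\ge1}\psi_j(x^\top u)^2\,(\beta_\rho/\beta^2)^j+o_{\mathbb P}(1).
$$

By (16), $\beta$ is bounded below and $\beta_\rho/\beta^2=\mathbb E\rho^{D_1}+o(1)$. Also $\sum_jj\psi_j^2\le\beta^2\operatorname{Lip}(\psi)^2$. We may therefore substitute $\mathbb E\rho^{D_1}$ for $\beta_\rho/\beta^2$. The result is the generating function of the sequence in Theorem 4, whose first moment is bounded by a constant. Apply (T4). ∎

### B.4 Proof of Theorem 5

**The optimal slopes.** We have $\tau_i=x^\top t_i$, where $t_i=\alpha^{-1}\mathbb E_s[w-w_{-i}]$. By (7),

$$
t_i=\tfrac1n\,\mathbb E_s\big[g(y_i,\omega_i(s))\,G_{-i}(s)\big]\,x_i+O_\prec(n^{-1}).
$$

Put $\theta_i=\mathbb E_sg(y_i,\omega_i(s))$. Let $b$ be a learner that does not use masks, and set $p_i=G^b_{(i)}x_i/n$. This vector is a positive multiple of $G^bx_i$. Concentration of quadratic forms gives, up to $O_\prec(n^{-1/2})$,

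$$
n\,t_i^\top\Sigma t_i=\theta_i^2\,T_{ss'},\qquad n\,t_i^\top\Sigma p_i=\theta_i\,T_{sb},\qquad n\,p_i^\top\Sigma p_i=T_{bb}.\tag{17}
$$

These traces are bounded below, since (6) gives $T_{ab}\ge\kappa_{ab}+o(1)$.

**Part (ii).** Take $b=\mathbf 1$. The minimisation separates over $i$. By (17), the numerator and denominator in (5) are

$$
\Big(T_{ss'}-\frac{T_{s\mathbf 1}^2}{T_{\mathbf{11}}}\Big)\frac1n\sum_i\theta_i^2+o_{\mathbb P}(1)\qquad\text{and}\qquad T_{ss'}\,\frac1n\sum_i\theta_i^2+o_{\mathbb P}(1).
$$

The denominator also equals $\mathbb E_xW_1[f]/(\alpha(1-\alpha))$. By Theorem 1 and (3), it is bounded below with probability tending to one. This proves (5).

In the isotropic example, $\kappa_{s\mathbf 1}^2=\kappa_{ss'}\kappa_{\mathbf{11}}$. For the pairs $(s,s')$, $(s,\mathbf 1)$ and $(\mathbf 1,\mathbf 1)$ we have $\mathbb E[h^ah^b]=v_av_b$. As in Corollary 3, the products $\kappa_{ab}v_av_b$ tend to $\gamma e_\alpha^2$, $\gamma e_\alpha e_1$ and $\gamma e_1^2$. Substituting in (6) gives the stated limit.

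**Part (i), with $V$ and $\beta$ known.** Let $\bar h=-\partial_\omega\bar g$. Since $0\le Vh\le1$, we have $1-V\bar h\ge1-\alpha$. Thus $\omega\mapsto\omega+V\bar g$ is an increasing bijection, and $\ell_\star''=\bar h/(1-V\bar h)\ge0$. The first three $\omega$-derivatives of $g$ are bounded, so $\ell_\star$ satisfies the upper bounds in (A2).

Put $\bar\omega_i=x_i^\top u_{-i}$. Lemma 9, transferred to a training point as in Appendix A.3, gives

$$
\alpha\theta_i=\bar g(y_i,\bar\omega_i)+o(1),\qquad \mathbb E_sh_i^s=\bar h(y_i,\bar\omega_i)+o(1).\tag{18}
$$

Here and below, the errors vanish in $L^2$ and are bounded, so they vanish in every $L^q$.

Averaging (8) and the stationarity condition over the mask yields

$$
x_i^\top u=\bar\omega_i+V\bar g(y_i,\bar\omega_i)+o(1),\qquad \lambda u=\frac1n\sum_i\big(\bar g(y_i,\bar\omega_i)+o(1)\big)\,x_i .
$$

By (4), the gradient of the $\ell_\star$ objective at $u$ is $X^\top\varepsilon/n$, where each $\varepsilon_i=o(1)$. Strong convexity and (T1) show that $\|w^\star-u\|$ and $\|X(w^\star-u)\|/\sqrt n$ tend to zero. By exchangeability and regularity,

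$$
x_i^\top w^\star=x_i^\top u+o(1),\qquad \omega_i^\star=\bar\omega_i+o(1),\qquad g_i^\star=\bar g(y_i,\bar\omega_i)+o(1).
$$

Comparing with (8) for the learner $\star$ gives $(V_\star-V)\theta_i=o(1)$. Now

$$
\mathbb E\theta_i^2=F(c(0))\,\mathbb Eg^2+o(1)\ge(1-\mu)\,\mathbb Eg^2+o(1),
$$

which is bounded below. Hence $V_\star-V\to0$, and so $h_i^\star=\bar h(y_i,\bar\omega_i)+o(1)$.

It follows from (11) and (18) that $v_\star-v\to0$, and that $\mathbb E[h^sh^{s'}]$, $\mathbb E[h^sh^\star]$ and $\mathbb E(h^\star)^2$ agree up to $o(1)$. Multiplied by $\kappa$, they are at most $\mu+o(1)$. By (6), the traces $T_{ss'}$, $T_{s\star}$ and $T_{\star\star}$ therefore agree up to $o(1)$.

Finally, (12) shows that $\hat\tau_i=\phi_i\,x^\top p_i$ with $b=\star$ and $\phi_i=\theta_i+o(1)$. By (17),

$$
\mathbb E\sum_i(\hat\tau_i-\tau_i)^2=T_{ss'}\,\mathbb E(\phi_1-\theta_1)^2+o(1)\longrightarrow0 .
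$$

This proves the claim, because $\mathbb E_s(\hat f-f^{\rm lin})^2=(x^\top(w^\star-u))^2+\alpha(1-\alpha)\|\hat\tau-\tau\|^2$.

**Part (i), with estimated parameters.** If $s_i=0$ then $G(s)=G_{-i}(s)$, so $\hat V-V\prec n^{-1/2}$. Given the masks, the samples used by neither learner are independent of both fits. Therefore

$$
\hat\beta^2=\tfrac12\big(w(s)-w(s')\big)^\top\Sigma\big(w(s)-w(s')\big)+O_\prec(n^{-1/2})=\beta^2+O_\prec(n^{-1/2}).
$$

Since $\beta$ is bounded below, $\hat\beta-\beta\prec n^{-1/2}$. Work on the event that both estimation errors are at most one, whose probability tends to one.

Differentiating (2) and (4) shows that $\ell_\star'(y,t)$ and $\ell_\star''(y,t)$ are Lipschitz in $(V,\beta)$ on this range, with constant $C(1+|t|+|\ell'(y,0)|)$. Plugging in the estimates thus moves $w^\star$ by $O_\prec(n^{-1/2})$.

The vectors of fitted values, of first derivatives and of second derivatives then move by $O_\prec(1)$ in Euclidean norm. Hence $G^\star$ moves by $O_\prec(1)$ in Frobenius norm. We have

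$$
\hat\tau=\tfrac1n\operatorname{diag}\big(-\alpha^{-1}\ell_\star'(1+\hat V\ell_\star'')\big)\,XG^\star x ,
$$

and the diagonal entries are $O_\prec(1)$. The matrix multiplying $x$ therefore moves by $O_\prec(n^{-1/2})$ in Frobenius norm. It is independent of $x$, so $\hat\tau$ moves by $o_{\mathbb P}(1)$. ∎

### B.5 Toolbox

**(T1) Operator norm.** If $X$ has $n$ independent, uniformly sub-Gaussian rows in $\mathbb R^d$, then $\|X\|/(\sqrt n+\sqrt d)$ is bounded in every $L^q$ (Vershynin, 2010, Section 5.4).

**(T2) Concentration.** Let $\Phi$ be a function of independent variables $\eta_1,\dots,\eta_n$. Suppose that $\Phi-\Phi_{-i}\prec1/n$, where $\Phi_{-i}$ does not depend on $\eta_i$. Then $\Phi-\mathbb E\Phi\prec n^{-1/2}$. This is Burkholder's inequality applied to the differences $(\mathbb E_i-\mathbb E_{i-1})(\Phi-\Phi_{-i})$.

**(T3) Martingale central limit theorem.** Suppose that a martingale difference array satisfies $\mathbb E\max_iY_{ni}^2\to0$, and that $\sum_iY_{ni}^2$ converges in probability to a constant $\varsigma^2$. Then $\sum_iY_{ni}$ converges in law to $\mathcal N(0,\varsigma^2)$ (Hall and Heyde, 1980, Theorem 3.2).

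**(T4) Generating functions.** Let $W^{(n)}$ and $U^{(n)}$ be random nonnegative sequences indexed by $k\ge1$, with $\sum_kkU_k^{(n)}\le C$. If $\sum_k\rho^k(W_k^{(n)}-U_k^{(n)})\to0$ in probability for each $\rho\in[0,1]$, then $\|W^{(n)}-U^{(n)}\|_1\to0$ in probability.

To prove this, take any subsequence. Extract a further one along which the convergence is almost sure for all rational $\rho$. For each outcome, the sequences $U^{(n)}$ lie in a compact subset of $\ell^1$. Along any subsequence on which they converge, the continuity theorem for generating functions gives the same coefficientwise limit for $W^{(n)}$. The case $\rho=1$ and Scheffé's lemma upgrade this to convergence in $\ell^1$.
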